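# A Characterization of the Causal Structure Identifiable under Unknown Selection Bias in Typical Discrete Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2007) gave orientation rules that find every edge mark implied by conditional independence in the presence of latent and selection variables. When selection depends jointly on all the variables, no mark is implied. We show that the selected distribution can still reveal the causal structure of the population, and we determine how much of it. Take any DAG with latent variables, countably infinite state spaces, and any selection mechanism whose retention probabilities are bounded away from zero. For a comeager set of parameters, the selected distribution determines the partial ancestral graph of the *unselected* population. Under the corresponding faithfulness condition it can also exclude maximal ancestral graphs (MAGs) within that Markov equivalence class, and a polynomial-time graphical test says exactly which. Given a known lower bound $\pi$ on retention, the same characterization holds on a nonempty open set of finite-state parameters, with a number of states polynomial in $1/\pi$ for each DAG. Deciding whether a tail is common to all the surviving MAGs is coNP-complete.

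## 1 INTRODUCTION

The commonalities of Markov equivalent causal structures with latent variables are recorded in a partial ancestral graph (PAG). Ali et al. (2005) found all of its arrowheads, and Zhang (2007, 2008) found all of its tails, which made the FCI algorithm complete. That completeness is relative to an oracle for conditional independence, and under selection bias the oracle says little. No ancestor of a selection variable ever receives an arrowhead, and a tail may signify only an influence on selection. Ultimately one wants to know what the *data* imply about causation in the population.

Distributions are known to carry more information than their independences. Without selection, Evans (2023) showed that a bi-directed edge in the PAG forces inequality constraints on discrete variables. Ansanelli et al. (2025) determined all inclusions between latent variable models on three observed variables, and many on four. Sachs et al. (2026) derive all the constraints for a restricted class of graphs. With selection, Evans and Didelez (2015) undo the bias in particular discrete models, and Carey et al. (2025) give sufficient conditions for observational equivalence. To our knowledge, no earlier result says which ancestral relations are identifiable for general graphs under an unknown selection mechanism.

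This paper gives such a result for typical discrete parameters, in the topological sense in which Boeken et al. (2024) show faithfulness to be typical. Rival explanations may use any latent variables and any selection mechanism. The result has two layers. First, the PAG of the population is identifiable, so Zhang's rules apply and their tails mean causation. This follows from a short information bound. Second, one can go beyond that PAG, by an amount that we characterize exactly. Most of the work lies in proving that the excluded structures stay excluded however they exploit selection.

Section 2 sets up the problem, and Section 3 states the graphical test and the main theorem. Section 4 contains the proof. Section 5 treats the orientation of single marks, and Section 6 discusses the limits of the result.

## 2 BACKGROUND

An example shows what is at stake. Let $a\to b\to c$ be a causal chain, and let $q$ be a cause of $a$, $b$ and $c$. A variable $s$, with a cause $p$ of its own, shares a separate latent cause with each of $a$, $b$ and $c$. Entry into the sample depends on all six variables.

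The PAG for the sampled units is complete and has only circles. The PAG for the population has $p\circ\!\!\to s$, partially directed edges from $q$ to $a,b,c$, and bi-directed edges between $s$ and $a,b,c$. It leaves the chain unoriented, since reversing the chain preserves all separations. Our theorem implies that a typical *selected* distribution determines this second PAG, and also determines that $b$ causes $c$. It does not determine that $a$ causes $b$.

### 2.1 MIXED GRAPHS AND THEIR MODELS

Fix a finite set $V$ of observed vertices. The variable at $v$ is $x_v$, with values in $\mathbb N$. A **latent DAG** $\mathcal D$ is a DAG on $V$ and further, unobserved vertices. $\mathrm{Mod}(\mathcal D)$ is the set of $V$-margins of distributions Markov to $\mathcal D$, where latent variables may have any standard Borel state spaces.

A **graph** on $V$ has directed and bi-directed edges and no directed cycle. A pair joined by both $u\to v$ and $u\leftrightarrow v$ is a **bow**. A directed edge outside a bow is **bare**, and to **confound** $u\to v$ is to add $u\leftrightarrow v$. Vertices joined by $\leftrightarrow$ are **spouses**, and the bi-directed components are **districts**. The set $\mathrm{An}(A)$ of ancestors of $A$ includes $A$, and $A$ is **ancestral** if $\mathrm{An}(A)=A$. Two vertices are **comparable** if one is an ancestor of the other.

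For a graph $\mathcal G$, take one latent variable for each maximal bi-directed clique, all independent, and let each $x_v$ be a function of its parents and of the latents of the cliques containing $v$. We say these latents **feed** $v$. The resulting distributions form $\mathrm{Mod}(\mathcal G)$. This is the model of a latent DAG whose latent projection is $\mathcal G$. Any $\mathcal D$ with projection $\mathcal G$ has the separations and ancestral relations of $\mathcal G$, and $\mathrm{Mod}(\mathcal D)\subseteq\mathrm{Mod}(\mathcal G)$ (Evans 2016).

A walk is **$Z$-open** if its colliders are in $Z$ and its interior non-colliders are not. An **inducing path** between $u$ and $v$ is a path whose interior vertices are colliders and lie in $\mathrm{An}(\{u,v\})$. A **split** is a partition $(X,Y,Z)$ of an ancestral set $W$ such that no district of $\mathcal G[W]$, taken together with its parents, meets both $X$ and $Y$. We use three standard facts (Richardson 2003; Richardson and Spirtes 2002; Meek 1995).

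**F1** $Z$ separates $X$ from $Y$, written $X\perp Y\mid Z$, iff no $Z$-open walk joins them, iff there is a split $(X',Y',Z)$ with $X\subseteq X'$ and $Y\subseteq Y'$.

**F2** No set separates $u$ and $v$ iff an inducing path joins them. Otherwise $\mathrm{An}(\{u,v\})\setminus\{u,v\}$ separates them. An inducing path out of $u$ makes $u$ an ancestor of $v$. The **MAG** of $\mathcal G$ joins the inseparable pairs, by $u\to v$ if $u\in\mathrm{An}(v)$ and by $u\leftrightarrow v$ if they are incomparable. It has the separations and ancestral relations of $\mathcal G$.

**F3** Every DAG has a faithful distribution on binary variables. Hence graphs with the same model have the same separations.

### 2.2 PARTIAL ANCESTRAL GRAPHS

From now on $\mathcal D$ is the latent DAG of the population and $\mathcal G$ is its projection. A **member** is a graph with the same separations as $\mathcal G$. Adding edges can only destroy separations, so a graph lying between two members is a member.

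The PAG $\mathcal P$ shows the marks shared by the MAGs of all members, and circles elsewhere. Its edges have the forms $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$. **Adjacent** will always mean adjacent in $\mathcal P$. We need two properties (Zhang 2007, Lemmas 2–4), in which $*$ stands for any mark.

**F4** If $\mathcal P$ has $a*\!\!\to b\circ\!\!-\!\!* c$, then it has $a*\!\!\to c$. If moreover it has $a\to b$, it does not have $a\leftrightarrow c$.

**F5** Each circle in $\mathcal P$ is a tail in the MAG of some member.

### 2.3 SELECTION AND EXPLANATION

A **selection mechanism** retains each unit with a probability that may depend on all its variables, observed and latent. Its **rate** is the overall probability of retention. It has **floor** $\pi$ if every retention probability is at least $\pi$.

Let $P_0$ be the population distribution on $V$ and $P$ the selected one. Then $P$ can be obtained from $P_0$ at rate at least $\pi$ iff $P_0\ge\pi P$ pointwise. A floor $\pi$ gives $P\ge\pi P_0$ as well.

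Without some faithfulness condition, a complete DAG explains everything. The usual condition asks a structure to entail every independence that holds. Under unknown selection, we ask it to entail every independence that could hold in the population.

**Definition 1 (explanation).** *An independence is **$\pi$-tenable** if some $P'\ge\pi P$ satisfies it. A latent DAG $\mathcal D'$ is a **$\pi$-explanation** of $P$ if*

*(i) some $P'\in\mathrm{Mod}(\mathcal D')$ satisfies $P'\ge\pi P$; and*

*(ii) $\mathcal D'$ entails every $\pi$-tenable conditional independence over $V$.*

*It is an **explanation** of $P$ if (i) holds for some $\pi>0$ and (ii) holds for all $\pi>0$.*

For $\pi=1$ these are the ordinary Markov and faithfulness conditions without selection. An explanation need not have a floor.

Logarithms are to base 2. If $\nu\le 2^h\mu$, and $U_1,U_2$ are independent given $U_3$ under $\mu$, the chain rule for relative entropy gives

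$$I_\nu(U_1;U_2\mid U_3)\le \mathrm{KL}(\nu\,\|\,\mu)\le h. \tag{1}$$

## 3 THE CONFOUNDING TEST

**Definition 2 (block).** *The **blocks** are the components of $V$ under the bi-directed edges of $\mathcal P$. A vertex is **free** if it is alone in its block. A **free edge** is a $\circ\!\!-\!\!\circ$ edge between free vertices.*

Every $\circ\!\!-\!\!\circ$ edge that is not free lies within a block. To see this, suppose $a\leftrightarrow b\circ\!\!-\!\!\circ c$. By F4 we have $a*\!\!\to c$. A circle at $a$ would give $b*\!\!\to c$, and a tail at $a$ would forbid $a\leftrightarrow b$, both by F4. So $a\leftrightarrow c$.

**Definition 3 (closure).** *The **closure** of a member adds $u\to v$ whenever $u,v$ are adjacent and $u\in\mathrm{An}(v)$. It adds $u\leftrightarrow v$ whenever a bi-directed path joins $u$ and $v$ within $\mathrm{An}(\{u,v\})$. A member equal to its closure is **closed**.*

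By F2, incomparable adjacent vertices are spouses in a closed member. In particular, a closed member contains the bi-directed edges of $\mathcal P$.

**Definition 4 (normal form).** *A **completion** of a member is built from its closure by repeating the following step as long as possible. Choose incomparable vertices $a,c$ whose edge in $\mathcal P$ is $a\circ\!\!\to c$ or a free edge, add $a\to c$, and take the closure.*

*A **normal form** is obtained from a completion by deleting the bi-directed edges between different blocks, and then directing the free edges as they are directed in some completion of some member.*

Completions are analogues of the MAGs with fewest bi-directed edges in Zhang and Spirtes (2005) and Zhang (2007). They also keep track of which directed edges are confounded. Lemmas 1–3 below show that all these graphs are members.

**Definition 5 (confounding test).** *Let $\mathcal M$ be a MAG represented by $\mathcal P$. Take a normal form $\mathcal N$ of $\mathcal G$ whose free edges are directed as in a completion of $\mathcal M$. Confound every directed edge of $\mathcal N$ that is not a directed edge of $\mathcal M$. Then $\mathcal M$ **passes** if the resulting graph is a member.*

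The proof will show that the verdict does not depend on the choices made. The test takes polynomial time. It uses only the arrowheads of $\mathcal P$, and its last step is a search for an inducing path between non-adjacent vertices.

In the example, $\{a,b,c,s\}$ is a block and $\mathcal G$ is its own normal form. A MAG without $b\to c$ fails, because confounding that edge creates the inducing path $a\to b\leftrightarrow c$. The MAG obtained by reversing $a\to b$ passes.

A **parameter** $\theta$ of $\mathcal D$ lists the conditional distribution of each vertex, latent or observed, given its parents. The distance between parameters is the supremum of the total variation distances between corresponding conditional distributions. This metric is complete, and the population distribution $P_\theta$ is continuous in $\theta$. A set is **comeager** if it contains a countable intersection of open dense sets.

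**Main Theorem.** *Let $\mathcal D$ be any latent DAG.*

*(a) Let all its variables take values in $\mathbb N$. There is a comeager set of parameters for which, under every selection mechanism with a positive floor, the selected distribution $P$ has these properties:*

- *$I_P(x_X;x_Y\mid x_Z)$ is finite exactly when $X\perp Y\mid Z$ in $\mathcal D$;*
- *the MAGs of the explanations of $P$ are exactly those that pass the confounding test.*

*(b) There is a constant $C$, depending on $\mathcal D$, such that the following holds for all $\pi\in(0,1]$ and $k\ge(2/\pi)^C$. If all variables have $k$ states, there is a nonempty open set of parameters for which, under every selection mechanism with floor $\pi$, the MAGs of the $\pi$-explanations of $P$ are exactly those that pass the test.*

Polynomial growth in (b) cannot be avoided. If $k^{|V|}\le1/\pi$, every $P$ arises from the uniform distribution at rate $\pi$, so every independence is $\pi$-tenable.

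## 4 SOUNDNESS AND COMPLETENESS

We first show that a passing MAG can reproduce the population exactly. We then show that a failing MAG cannot reproduce certain distributions of $\mathcal D$ even with the help of selection.

### 4.1 MAGS THAT PASS

Write $\mathcal H^-$ for the graph obtained from $\mathcal H$ by deleting the directed edge of every bow. The second half of the next lemma is a form of the edge rule of Henson et al. (2014).

**Lemma 1.** *The closure of a member is a closed member with the same ancestral relations. If $\mathcal H$ is a closed member, then $\mathrm{Mod}(\mathcal H^-)=\mathrm{Mod}(\mathcal H)$, so $\mathcal H^-$ is a member.*

*Proof.* Consider any ancestral set containing an added edge. If the edge is $u\leftrightarrow v$, its ends were already in one district. If it is $u\to v$, an inducing path into $v$ shows that $u$ was already in the district of $v$ or a parent of that district. So the splits are unchanged. Expanding added bi-directed edges into paths shows that the result is closed.

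Let $u\to v$ belong to a bow of $\mathcal H$. The paths $w\to u\leftrightarrow v$ and $w\leftrightarrow u\leftrightarrow v$ are inducing. So every parent of $u$ is a parent of $v$, and every other spouse of $u$ is a spouse of $v$. Hence every latent feeding $u$ feeds $v$. Proceeding in topological order, the mechanism of $v$ can recompute all such $x_u$ from its bare parents and its latents. Membership follows from F3. $\square$

A **witness** for $(b,s)$ in a member is a split $(X,Y,Z)$ that contains $s$ but not $b$, and for which $X\not\perp Y\mid Z\cup\{b\}$. The next lemma is close to the description of arrowheads by Claassen and Heskes (2011).

**Lemma 2.** *Let $\mathcal H$ be a member with $b\leftrightarrow s$ and $s\notin\mathrm{An}(b)$. If $(b,s)$ has no witness in $\mathcal H$, then adding $b\to s$ gives a member. If $b\in\mathrm{An}(s)$ in some member, there is no witness.*

*Proof.* Take a split $(X,Y,Z)$ of $\mathcal H$. It remains a split after the addition if it omits $s$. It also remains one if it contains both $b$ and $s$, since they share a district.

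In the remaining case, the absence of a witness gives $X\perp Y\mid Z\cup\{b\}$. If $b$ were connected to both $X$ and $Y$ given $Z$, we could stop the two walks at their first visits to $b$ and join them. The result would be open given $Z$ or given $Z\cup\{b\}$. So $b$ can be added to $X$ or to $Y$ without losing the separation. By F1 this separation extends to a split containing $b$ and $s$, which survives.

For the last claim, extend $(X,Y,Z)$ to a split in the member where $b\in\mathrm{An}(s)$. That split contains $b$, and moving $b$ into $Z$ leaves it a split. $\square$

We will use the following consequence. *Suppose directed edges are added to a member, each parallel to a bi-directed edge and each expressing an ancestral relation of some member. If the result is acyclic, it is a member.*

By F5 and Lemmas 1 and 2, completions are closed members. In a completion, every edge $a\circ\!\!\to c$ of $\mathcal P$ appears as $a\to c$, and adjacent vertices in different blocks are comparable.

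**Lemma 3.** *Let $\mathcal H$ be a completion.*

*(i) If $u\to v$ belongs to a bow and $u,v$ are in different blocks, then every vertex in the block of $u$ has a bow to $v$, and all its parents are parents of $v$.*

*(ii) A normal form obtained from $\mathcal H$ is a closed member with the same model as $\mathcal H$.*

*Proof.* (i) Let $u'\leftrightarrow u$ be in $\mathcal P$. Closedness gives $u'\leftrightarrow v$, so $u'$ and $v$ are adjacent, hence comparable. The edge $v\to u'$ would make $u$ an ancestor of $u'$, so we have $u'\to v$. Continue through the block. The claim about parents was shown in the proof of Lemma 1.

(ii) We use resampling, as in the face-splitting rules of Evans (2016) and Ansanelli et al. (2025). Order the blocks by their last vertices in a topological order. By (i), each bi-directed edge between blocks belongs to a bow from an earlier block to a later one. We detach the blocks in this order.

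When block $\Delta$ is reached, let $T$ be the set of its remaining outside spouses. By (i), each vertex of $T$ has all of $\Delta\cup\mathrm{pa}(\Delta)$ as parents. By (i) and closedness, $T$ is a bi-directed clique, and none of its edges has yet been deleted.

The latents $\Lambda$ feeding $\Delta$ feed only $\Delta\cup T$. For a configuration $x$, let $E(x)$ be the event that the equations of $\Delta$ hold at $x$. This event concerns $\Lambda$ only, and depends on $x$ only through $\Delta\cup\mathrm{pa}(\Delta)$. The probability of $x$ is

$$\Pr(E(x))\,\Pr(\text{the other equations hold at }x\mid E(x)).$$

Give $T$ one new latent that holds, for each configuration of $\Delta\cup\mathrm{pa}(\Delta)$, a draw from the law of $\Lambda$ given $E(x)$. The draw is arbitrary if $E(x)$ is null. Let the vertices of $T$ use the appropriate draw in place of $\Lambda$. The displayed probability is unchanged, and $\Delta$ is detached.

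It remains to redirect the free edges. By F4, the two ends of a free edge have the same parents along non-free edges. Also by F4, a triangle with two free edges has three. So every completion directs the graph of free edges acyclically and without unshielded colliders. Any two such orientations are connected by reversals of covered edges (Chickering 1995). These edges are covered in the whole graph, where free vertices now have no spouses, so the reversals preserve the model.

Neither step changes the ancestral relations among non-free vertices, and all remaining bi-directed paths lie within blocks. So the result is closed. $\square$

**Lemma 4.** *If $\mathcal M$ passes, some member with MAG $\mathcal M$ has a model containing $\mathrm{Mod}(\mathcal D)$.*

*Proof.* Let $\mathcal J$ be the closure of the graph built in the test. It has the same directed edges as $\mathcal N$. By Lemmas 1 and 3,

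$$\mathrm{Mod}(\mathcal D)\subseteq\mathrm{Mod}(\mathcal N)\subseteq\mathrm{Mod}(\mathcal J)=\mathrm{Mod}(\mathcal J^-).$$

Every directed edge of $\mathcal J^-$ is in $\mathcal M$, and all other adjacent pairs are spouses in $\mathcal J^-$. Add the missing directed edges of $\mathcal M$. By Lemma 2 the result is a member, and its MAG is $\mathcal M$. $\square$

### 4.2 MAGS THAT FAIL

**Definition 6 (escape).** *$\mathcal D$ **escapes** a set $\mathfrak E$ of distributions if, for every $h\ge1$, it generates a distribution $Q$ such that no $P'\in\mathfrak E$ satisfies $P'\ge2^{-h}Q$, using $2^{O(h)}$ states per variable.*

The next lemma is the core of the proof. A random line is sent along a walk from $v$ to $s$, and a collider $b$ discloses its value at one point. The rival structure could imitate this only if $s$ knew the point, and the arrowhead at $b$ says that it does not.

The construction borrows keys along bi-directed paths from Evans (2021), lines and points from Kaced and Romashchenko (2013), and a conditionally independent copy from Zhang and Yeung (1998). Massar (2002) used large alphabets against post-selection in Bell tests.

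**Lemma 5.** *Let $\mathcal K$ be a closed member and $v$ a vertex. Put $A=\mathrm{An}_{\mathcal K}(v)$ and $Z=A\setminus\{v\}$, and let $A_1$ be the district of $v$ in $\mathcal K[A]$. Suppose that $b\leftrightarrow s$ is in $\mathcal P$ with $s\notin A$, and that $\mathcal G$ has a $Z$-open walk from $v$ to $s$ on which $b$ is a collider and no collider is in $A_1$. Then $\mathcal D$ escapes $\mathrm{Mod}(\mathcal K)$.*

*Proof.* The arrowhead at $b$ is invariant, so Lemma 2 gives a witness $(X,Y,W)$ for $(b,s)$ in $\mathcal K$. Fix a faithful binary distribution for $\mathcal D$, and let $\gamma>0$ be its value of $I(x_X;x_Y\mid x_W,x_b)$. Given $h$, put

$$n=\lceil 2(h+1)/\gamma\rceil,\qquad e=h+n|V|.$$

Choose an integer $\ell=O(h)$ with $\ell\ge n$ and $\gamma\ell/2>n+2e$.

*The distribution $Q$.* Every vertex $w$ records $\xi_w$, its coordinate in $n$ independent copies of the binary distribution. Write $\xi=(\xi_w)_{w\in V}$. Regard $\beta=\xi_b$ as an element of the field $F$ with $2^\ell$ elements. A **key** is a uniformly random affine function $R:F\to F$.

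The colliders cut the walk into sections without colliders. In $\mathcal D$, each section has a source with directed paths to both its ends. That source draws an independent key, and the non-colliders of the section, including $v$ and $s$ at the ends of the walk, record it. Each collider records the difference of the two keys it receives. At one occurrence of $b$, it also records the value at $\beta$ of one of those keys. A vertex that occurs repeatedly keeps a separate record for each occurrence.

This uses $2^{O(h)}$ states per variable. Every key $R$ has three properties under $Q$:

- $R(\beta)$ is a function of $x_Z$;
- $R$ is a function of $(x_Z,x_v)$;
- $H(R\mid x_Z)=\ell$.

Suppose $P'\in\mathrm{Mod}(\mathcal K)$ and $P'\ge2^{-h}Q$. Let $\mu$ be the joint law of the latent and observed variables realizing $P'$, and let $\nu$ be $\mu$ reweighted by $Q/P'$. Then $\nu\le2^h\mu$. Under $\nu$ the observed law is $Q$ and the equations of $\mathcal K$ still hold. All information quantities below refer to $\nu$.

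*Step 1: most of the key is unknown outside $A_1$.* Let $\Lambda$ be the latents feeding $A\setminus A_1$. None of them feeds $A_1$. Put $\alpha=(\Lambda,\xi)$. Vertices of $A_1\setminus\{v\}$ record only their part of $\xi$. So, by induction in topological order, $x_Z$ is a function of $\alpha$.

Fixing $x_Z$ imposes separate conditions on $\Lambda$ and on the latents feeding $A_1$. Hence $x_v$ and $\Lambda$ are independent given $x_Z$ under $\mu$. By (1), every key satisfies

$$H(R\mid\alpha)\ge H(R\mid x_Z)-I(x_v;\Lambda\mid x_Z)-H(\xi)\ge\ell-e. \tag{2}$$

*Step 2: some holder of a key does not know $\beta$.* Among the vertices of $\mathrm{An}_{\mathcal K}(s)$ that record a key, let $t$ come first in a topological order. From now on $R$ is a key recorded by $t$. Let $\Sigma$ be the input of $t$ in $\mathcal K$, consisting of its parents' values and its latents. Then $R$ is a function of $\Sigma$.

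The witness partitions an ancestral set containing $t$. Divide the districts of that set into two sides, so that the first side and its parents avoid $Y$, and the second side and its parents avoid $X$. By symmetry, assume $t$ is on the first side. Under $\mu$, the latents feeding the two sides are independent given $x_W$. Together with $x_W$, those of the first side determine $(x_X,\Sigma)$, and those of the second determine $x_Y$.

The key records of vertices other than $b$ are jointly independent of $\xi$. With (1), this gives

$$n\gamma\le I(x_X;x_Y\mid x_W,\beta)\le I(x_X,\Sigma,\beta\,;x_Y\mid x_W)\le h+H(\beta\mid\Sigma).$$

Thus $H(\beta\mid\Sigma)\ge1+n\gamma/2$. Draw $J$ from the law of $\beta$ given $\Sigma$, independently of everything else given $\Sigma$. Fano's inequality gives $H(\beta\mid\Sigma)\le H(\beta\mid J)\le1+n\Pr(J\ne\beta)$. So

$$\Pr(J\ne\beta)\ge\gamma/2. \tag{3}$$

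*Step 3: a second point leaks.* Write $\Sigma=(\kappa,\rho)$, where $\rho$ consists of the latents of $t$ outside $\Lambda$. A parent of $t$ records no key, so it lies in $Z$ or records only its part of $\xi$. Hence $\kappa$ is a function of $\alpha$, as are $\beta$ and $R(\beta)$. By (1), $I(\rho;\alpha)\le h+H(\xi)\le e$. Since $(\Sigma,J)$ and $(\Sigma,\beta)$ have the same law,

$$H(R(J)\mid\kappa,J)=H(R(\beta)\mid\kappa,\beta)=I(R(\beta);\alpha\mid\kappa,\beta)\le I(\rho;\alpha\mid\kappa,\beta)\le e.$$

Two distinct points determine $R$, and one point leaves $2^\ell$ possibilities. Therefore, by (3),

$$H(R\mid\alpha)\le H(J)+H(R(J)\mid\alpha,J)+\Pr(J=\beta)\,\ell\le n+e+(1-\gamma/2)\ell.$$

With (2), this gives $\gamma\ell/2\le n+2e$, contrary to the choice of $\ell$. $\square$

To find such walks we use an observation.

**(O)** *Suppose a path of $\mathcal G$ from $p$ into $q\in Z$ has only colliders in its interior, all in $\mathrm{An}(Z\cup\{p\})$. Then there is a $Z$-open walk from $p$ into $q$. If $p\in Z$ and the path is into $p$, so is the walk.*

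If some collider is outside $\mathrm{An}(Z)$, take the last one, and replace the part of the path before it by its directed path to $p$. At each remaining collider outside $Z$, insert a detour to a nearest descendant in $Z$ and back. This proves (O).

**Lemma 6.** *Let $\mathcal K$ be a normal form of some member, and suppose $\mathcal D$ does not escape $\mathrm{Mod}(\mathcal K)$. Let $v,A,Z$ be as in Lemma 5. Call a vertex of $Z$ **exposed** if its block is not contained in $A$. If $\mathcal G$ has a $Z$-open walk from $v$ into an exposed vertex $u$, then $u\leftrightarrow v$ is in $\mathcal K$.*

*Proof.* Use induction on $v$ in a topological order of $\mathcal K$. Suppose $u\leftrightarrow v$ is absent. By closedness, $u\notin A_1$.

Follow a bi-directed path of $\mathcal P$ from $u$ until it first leaves $A$, along an edge $b\leftrightarrow s$. The vertices up to $b$ are in the district of $u$ in $\mathcal K[A]$, so they lie in $Z$. Each edge of this path corresponds to a bi-directed inducing path of $\mathcal G$. By (O), the given walk extends to a $Z$-open walk from $v$ to $s$ on which $u$ and $b$ are colliders.

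We claim that successive exposed colliders on this walk are equal or are spouses in $\mathcal K$. Let $p$ be an exposed collider. Let $q\ne p$ be a later collider such that all colliders in between are unexposed, differ from $q$, and lie in $\mathrm{An}_{\mathcal K}(p)$. The part of the walk between them is into both. It is open given $\mathrm{An}_{\mathcal K}(\{p,q\})\setminus\{p,q\}$, which is a subset of $Z$. By F2, $p$ and $q$ are adjacent. There are three cases in $\mathcal K$.

- If they are incomparable, they are spouses by closedness.
- If $p\in\mathrm{An}(q)$, they are spouses by the induction hypothesis at $q$.
- If $q\in\mathrm{An}(p)$ and $q$ is exposed, they are spouses by the induction hypothesis at $p$.

Spouses in $\mathcal K$ share a block. So $q$ is either an exposed spouse of $p$ or an unexposed ancestor of $p$. Advancing along the walk proves the claim.

All exposed colliders therefore lie in the district of $u$. On the other hand, every vertex of $A_1\setminus\{v\}$ is exposed: it shares a block with $v$, and that block contains a spouse of $v$ in $\mathcal P$, which cannot be in $A$. So no collider lies in $A_1$, and Lemma 5 gives a contradiction. $\square$

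**Lemma 7.** *Let $\mathcal K$ be as in Lemma 6. Every bare edge of $\mathcal K$ within a block is a bare edge of every normal form of $\mathcal G$.*

*Proof.* Let $u\to v$ be a bare edge of $\mathcal K$ in the block $\Delta$, and keep the notation $A,Z$. The vertex $u$ is exposed, because $v$ has a spouse in $\mathcal P$. Let $\mathcal H$ be a completion of $\mathcal G$. We must exclude both $v\to u$ and $u\leftrightarrow v$ from $\mathcal H$. By Lemma 6 and (O), it suffices in each case to find a path of $\mathcal G$ from $v$ into $u$ whose interior vertices are colliders in $\mathrm{An}_{\mathcal G}(A)$.

If $v\to u$ is in $\mathcal H$, then $u\notin\mathrm{An}_{\mathcal G}(v)$, and any inducing path between them will do.

If $u\leftrightarrow v$ is in $\mathcal H$, expanding the added edges gives a bi-directed path of $\mathcal G$ from $v$ to $u$ within $\mathrm{An}_{\mathcal H}(\{u,v\})$. Let $w\notin A$ be on it. We show that $w\in\mathrm{An}_{\mathcal G}(A)$.

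Consider a directed path of $\mathcal H$ that meets $A$ only in its last vertex $z$. All its edges are $\circ\!\!-\!\!\circ$ in $\mathcal P$. Otherwise, let $p\to q$ be its last edge having an arrowhead in $\mathcal P$. Repeated use of F4 gives $p*\!\!\to z$. This edge has no arrowhead at $p$, since $p\in\mathrm{An}_{\mathcal H}(z)$. So $p\to z$ is in $\mathcal K$, contradicting $p\notin A$.

Suppose $w$ is not free. Take such a path from $w$, composed of edges of $\mathcal G$ and edges chosen in the steps of Definition 4. It stays in the block of $w$ and has neither free edges nor $\circ\!\!\to$ edges. So it lies in $\mathcal G$, as required.

Suppose $w$ is free. Let $p$ be the last vertex of $\Delta$ before $w$ on the bi-directed path, followed by $w_1,\dots,w_r=w$. We have $p\leftrightarrow w_1$. Whenever $p\leftrightarrow w_i$ is in $\mathcal H$, the two are comparable. The edge $p\to w_i$ would make $u$ and $v$ parents of $w_i$ by Lemma 3(i), creating a cycle. So $w_i\to p$, and for $i<r$ closedness gives $p\leftrightarrow w_{i+1}$. Eventually we obtain $w\to p$. This edge is not $\circ\!\!-\!\!\circ$ in $\mathcal P$, yet it starts a directed path to $A$, which is impossible. $\square$

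**Lemma 8.** *If a member $\mathcal G'$ has a MAG $\mathcal M$ that fails the test, then $\mathcal D$ escapes $\mathrm{Mod}(\mathcal G')$.*

*Proof.* Suppose it does not. Complete $\mathcal G'$ by the same steps as the completion of $\mathcal M$ used in the test, obtaining $\mathcal H$. Let $\mathcal K$ be the normal form of $\mathcal H$ with its free edges unchanged. Then $\mathrm{Mod}(\mathcal G')\subseteq\mathrm{Mod}(\mathcal K)$, so Lemma 7 applies.

Every directed edge of $\mathcal H^-$ is a bare edge of $\mathcal N$. Within blocks this is Lemma 7, and between blocks it holds by construction. All other adjacent pairs are spouses in $\mathcal H^-$. By Lemma 2, adding the remaining directed edges of $\mathcal N$ to $\mathcal H^-$ gives a member $\mathcal H^*\supseteq\mathcal N$.

Let $a\to c$ be in $\mathcal N$ but not in $\mathcal M$. Then $\mathcal M$ has $a\leftrightarrow c$ or $c\to a$, and so does $\mathcal H$. Hence $a\to c$ is not in $\mathcal H^-$. Neither is $c\to a$, since it is not in $\mathcal N$. So $a\leftrightarrow c$ is in $\mathcal H^*$. The graph built in the test thus lies between the members $\mathcal N$ and $\mathcal H^*$, and $\mathcal M$ passes, a contradiction. $\square$

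Since $\mathcal D$ cannot escape a set containing $\mathrm{Mod}(\mathcal D)$, Lemmas 4 and 8 show that *$\mathcal M$ passes iff some member with MAG $\mathcal M$ has a model containing $\mathrm{Mod}(\mathcal D)$.* This proves independence from the choices in Definition 5.

### 4.3 PROOF OF THE MAIN THEOREM

Let $\mathfrak E_1,\dots,\mathfrak E_m$ list two kinds of sets:

- for each independence not entailed by $\mathcal D$, the distributions satisfying it;
- for each member whose MAG fails, its model.

$\mathcal D$ escapes all of them. For the second kind this is Lemma 8. For the first, take enough independent copies of a faithful binary distribution to make the conditional mutual information exceed $h$, and apply (1). Let $Q_i^h$ be the escaping distributions and $\theta_i^h$ parameters generating them. If $m=0$, all parameters will serve below.

Let $O(\delta,h)$ be the set of $\theta$ such that, for every $i$, we have $P_\theta>\delta Q_i^h$ on the support of $Q_i^h$. These supports are finite, so the set is open. For any $\theta$ and $\varepsilon\in(0,1]$, the parameter

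$$(1-\varepsilon)\,\theta+\frac{\varepsilon}{m}\sum_i\theta_i^h$$

is within $\varepsilon$ of $\theta$. It lies in $O(\delta,h)$ for $\delta=\frac12(\varepsilon/m)^{d}$, where $d$ is the number of vertices of $\mathcal D$. This $\delta$ does not depend on $h$.

If $\theta\in O(\delta,h)$ and selection has floor $\pi$, then $P\ge\pi\delta Q_i^h$. Consequently,

$$\text{if } \pi\pi'\delta\ge2^{-h},\text{ then no } P'\in\textstyle\bigcup_i\mathfrak E_i \text{ satisfies } P'\ge\pi'P. \tag{4}$$

For (a), let $O_j$ be the union of the sets $O(\delta,h)$ with $0<\delta\le1$ and $h\ge(j+1)/\delta$. It is open and dense. Take $\theta\in\bigcap_{j\ge1}O_j$. Since $(j+1)/\delta\ge j+\log(1/\delta)$, the conclusion of (4) holds for every $\pi'>0$.

So the tenable independences are exactly those of $\mathcal D$. An explanation entails all of these, and its own independences are tenable. Its projection is therefore a member, and by (4) its MAG passes. Conversely, Lemma 4 gives each passing MAG a latent DAG that generates $P_\theta\ge\pi P$ and is thus an explanation.

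By (1), a separated triple has information at most $\log(1/\pi)$ under $P$. For a connected triple, $P$ is a mixture giving weight $\pi\delta$ to the corresponding $Q_i^h$. Conditioning on the mixture indicator changes the information by at most one bit. So the information is at least $\pi\delta h-1\ge\pi(j+1)-1$ for every $j$, and is infinite.

For (b), take $\varepsilon=1$ and $h=\log(1/(\pi^2\delta))$. The construction needs $2^{O(h)}\le(2/\pi)^C$ states, so $O(\delta,h)$ is a nonempty open set of $k$-state parameters. Apply (4) with $\pi'=\pi$ and argue as in (a). $\square$

## 5 IDENTIFIED MARKS

Call a mark or an ancestral relation **identified** if all passing MAGs share it. For a set $A$, write $\mathcal N_A$ for $\mathcal N$ with every directed edge entering $A$ confounded.

**Proposition 1.** *The vertex $u$ fails to be an identified ancestor of $v$ iff $\mathcal N_A$ is a member for some normal form $\mathcal N$ of $\mathcal G$ and some $A$ containing $v$ but not $u$. An arrowhead is identified iff it is in $\mathcal P$ or lies opposite an identified tail.*

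*Proof.* If $\mathcal M$ passes and $u\notin A=\mathrm{An}_{\mathcal M}(v)$, then $\mathcal N_A$ lies between $\mathcal N$ and the graph built in the test. Conversely, close $\mathcal N_A$ and apply Lemma 1. This gives a member in which $A$ is ancestral and whose model contains $\mathrm{Mod}(\mathcal D)$, so its MAG passes.

For the second claim, suppose the edge between $u$ and $v$ has a circle at $v$, and the tail at $u$ is not identified. Take a closed member containing $\mathrm{Mod}(\mathcal D)$ in its model, with $u\notin\mathrm{An}(v)$. Either $v\in\mathrm{An}(u)$ already, or Lemma 2 lets us add $v\to u$. So the arrowhead at $v$ is not identified. The other direction is immediate. $\square$

As with PAGs, the difficulty lies in the tails. Here it cannot be removed by polynomial-time rules unless $\mathrm P=\mathrm{NP}$.

**Proposition 2.** *Given $\mathcal D$ and an edge $u\to v$ of its MAG, deciding whether the tail at $u$ is identified is coNP-complete.*

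*Proof.* A passing MAG without the tail is a certificate of non-identification. For hardness, take a 3-CNF formula and compute each clause by two binary OR gates, the second being its *output*. Build $\mathcal G$ as follows, and let $\mathcal D$ have one latent per bi-directed edge.

1. A vertex $u$ is a parent of every literal.
2. For each gate $g$ and each of its inputs $y$, add a *relay* $r$ and a *monitor* $m$, with $y\to r\to g\to m$ and $r\leftrightarrow m$.
3. Make every proper ancestor of a gate or monitor a parent of it.
4. Join incomparable literals, gates and monitors by $\leftrightarrow$, except for complementary literals and the two monitors of one gate.
5. Add $i\to w$, and make every output a parent of $w$. Add $v$, with all vertices so far except $i$ as parents.
6. Add $p\to s$ and a vertex $q$, with $q\to z\leftrightarrow s$ for every vertex $z$ of steps 1–5.

Suppose $v\in A$, $u\notin A$, and $\mathcal G_A$ has no inducing path between vertices not joined in $\mathcal G$. Then:

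- $A$ contains $w$ and every output $o$, to avoid $i\to w\leftrightarrow v$ and $i\to w\leftrightarrow o\leftrightarrow v$;
- a gate in $A$ has a relay in $A$, to avoid $m\leftrightarrow r\leftrightarrow g\leftrightarrow r'\leftrightarrow m'$;
- a relay in $A$ has its input in $A$, to avoid $u\to y\leftrightarrow r$;
- $A$ contains no complementary literals, to avoid $y\leftrightarrow u\leftrightarrow\bar y$.

So the formula is satisfiable.

Conversely, given a satisfying assignment, let $A$ consist of $v,w,i,p,q,s$, the true literals and gates, and the relays with true inputs. We check all unjoined pairs in $\mathcal G_A$. The childless vertex $s$ is never interior to an inducing path, and unjoined pairs involving $p$, $q$ or $s$ are disconnected within their ancestors.

- An inducing path from $i$ to $v$ would need a spouse of $w$ other than $s$, and there is none.
- Complementary literals would both need bows with $u$.
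- The monitors of a gate would need bows from both relays to that gate, which a true gate does not have and a false gate does not receive.
- In every other pair, one vertex is a relay, $w$ or $i$, and is not an ancestor of the other. Within the ancestors of the pair, its only edges are bare edges from its parents. No inducing path can start with these.

The same check applies to $\mathcal G$ itself. So the joined pairs are exactly the adjacent pairs, and some admissible $\mathcal G_A$ is a member iff the formula is satisfiable.

The unshielded colliders of step 6 put all vertices except $p,q$ in one block. Hence $\mathcal G$ is contained in each of its normal forms, and $\mathcal G_A$ is a member whenever $\mathcal N_A$ is. Conversely, if $\mathcal G_A$ is a member, closing it adds no directed edges, and Lemma 1 yields a passing MAG in which $A$ is ancestral. By Proposition 1, the tail is identified iff the formula is unsatisfiable. $\square$

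## 6 CONCLUSION

For typical parameters on countable state spaces, selection with a positive floor leaves the PAG of the population identifiable. FCI recovers that PAG when its oracle asks whether conditional information is finite instead of zero. The confounding test then gives exactly the MAGs that remain possible. Free edges are never oriented, and an edge $\circ\!\!\to$ is never identified as $\leftrightarrow$. Everything gained is a tail or the arrowhead opposite one.

The restrictions matter. Typicality is topological, and the distributions in part (a) have infinitely informative dependences. With finitely many states and no bound on the rate of selection, every independence is tenable. Part (b) supplies an open set of parameters and makes no claim of full measure. Faithfulness is imposed on the observed variables only, and the explanations built in Lemma 4 may have deterministic mechanisms. Finally, Lemma 5 uses the finite entropy of the variables off the walk, so the corresponding problem for continuous densities is left open.
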